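# When Does Hessian Averaging Help? The Price of Dimension in Stochastic Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study methods that receive, in each iteration, an exact gradient and one unbiased Hessian sample of variance $\sigma_h^2$ in the spectral norm. Guarantees for Hessian momentum and averaging contain a factor $\log d$ that comes from matrix concentration. We prove that this factor belongs to the optimization problem itself.

For convex quadratics in dimension $d\ge CT^6$, with a minimizer within distance $D$, the minimax error after $T$ iterations is
$$\Theta\Big(\frac{\sigma_hD^2}{T^2}\min\Big\{1,\sqrt{\tfrac{\log d}{T}}\Big\}\Big).$$
In unrestricted dimension, bounded centered noise is as harmful on these problems as adversarial noise, and no superlinear rate is possible.

For non-convex functions with Lipschitz Hessian, small $\varepsilon$ and $\mathrm{poly}(1/\varepsilon)\le d\le\exp(c\varepsilon^{-1/6})$, the complexity of finding an $\varepsilon$-stationary point is $(\log d)^{1/7}\varepsilon^{-23/14}$, up to logarithms of $1/\varepsilon$. In unrestricted dimension we prove a lower bound of order $\varepsilon^{-5/3}$, which leaves a gap to the upper bound $\varepsilon^{-7/4}$. All lower bounds hold for randomized algorithms with unlimited memory and computation.

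## 1 Introduction

### 1.1 Motivation

Consider the problem
$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E\,f_\xi(x)$$
when gradients are accurate but Hessians can only be sampled. The usual remedy for Hessian noise is averaging. Chayti, Doikov and Jaggi (2025) insert the momentum estimate
$$H_t=(1-\beta)H_{t-1}+\beta\nabla^2f_{\xi_t}(x_t)$$
into the Cubic Newton method. This lowers the Hessian-noise term of its complexity from $\varepsilon^{-2}$ to $\varepsilon^{-7/4}$. They note that their one-step analysis treats centered and deterministic errors alike, and they ask for lower bounds that decide whether the two really differ.

Their bound on the error of $H_t$ contains powers of $\log d$. Such a factor is needed to control an average of random matrices in the spectral norm (Tropp, 2016). For optimization it looks avoidable, since a method uses the Hessian only along a few directions. Indeed, for every fixed $v$, the average $\bar H$ of $N$ samples satisfies
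$$\mathbb E\|(\bar H-\nabla^2f(x))v\|^2\le\sigma_h^2\|v\|^2/N$$
in any dimension. This leads to our question:

> *How much can an algorithm gain from Hessian noise being centered, and can it keep that gain in every dimension?*

| Problem | Deterministic error | Centered noise, dimension $d$ | Bounded centered noise, unrestricted dimension |
|---|---|---|---|
| Convex quadratic: error in units of $\sigma_hD^2$ | $\Theta(T^{-2})$ | $\Theta\big(T^{-2}\min\{1,\sqrt{\log d/T}\}\big)$ | $\Theta(T^{-2})$ |
| Non-convex: oracle calls | $\tilde\Theta(\varepsilon^{-7/4})$ | $\tilde\Theta\big((\log d)^{1/7}\varepsilon^{-23/14}\big)$ | $\Omega(\varepsilon^{-5/3})$ and $\tilde O(\varepsilon^{-7/4})$ |

*Table 1: Minimax rates with exact gradients. The first column follows from earlier work. The middle column holds for the ranges of $d$ in Theorems 3.3 and 3.5. Tildes hide logarithms of $1/\varepsilon$, never of $d$.*

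### 1.2 Contributions

- We construct unbiased Hessian samples for which, in high dimension, each sample raises the degree of the available Krylov polynomials by only one (Lemma 3.1).
- For non-convex problems with $d$ between polynomial and $\exp(c\varepsilon^{-1/6})$, we determine the complexity up to logarithms of $1/\varepsilon$. In this range centered noise is strictly easier than deterministic error, and the exponent grows with the dimension from $23/14$ to $5/3$ (Theorem 3.3).
- For convex quadratics with $d\ge CT^6$, we determine the minimax error up to constants. Centering helps by more than a constant exactly when $T\gg\log d$ (Theorem 3.5).
- In unrestricted dimension, even bounded noise with convex samples forces the rate $T^{-2}$ and excludes superlinear convergence (Theorem 3.6).

Together these results answer the question of Chayti et al. for Hessian noise, except for non-convex problems in the largest dimensions. The lower bounds are the main contribution. The upper bounds combine averaging with known methods.

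### 1.3 Related work

**Inexact and averaged Hessians.** Agafonov et al. (2024) obtain the term $\sigma_hD^2/T^2$ for convex functions with Lipschitz Hessian. Their matching lower bound concerns inexact Hessians, whose error may be deterministic. Na, Dereziński and Mahoney (2023) prove that Hessian averaging converges superlinearly, with a rate that involves $\log d$. Adil et al. (2025) trade gradient queries against approximate Hessian queries on non-convex problems.

**Lower bounds.** Arjevani et al. (2020) prove an $\varepsilon^{-3}$ bound for first-order stationarity, which relies on gradient noise. We borrow from them the device of revealing information rarely and rescaling it. Arjevani and Shamir (2017) treat finite sums of quadratics, with restrictions on how Hessians may be combined.

Zhou (2026) and Zhang et al. (2026) prove the $\varepsilon^{-7/4}$ bound for deterministic and randomized first-order methods, respectively. Wu et al. (2026) prove matching lower bounds for the gradient–Hessian trade-off with exact Hessians. Any such bound must hide curvature from distant queries, and we do not claim that idea.

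**Techniques.** The reduction from adaptive matrix-vector products to block Krylov spaces is due to Chewi et al. (2023). From Zhang et al. (2026) we take the spectral measure dual to polynomial approximation, the cascade of gated quadratic blocks, and the fixed disclosure schedule. Matching moments to hide a parameter from samples is classical in statistics (Lepski, Nemirovski and Spokoiny, 1999). Our new step makes Hessian samples and exact gradients draw on one common budget of polynomial degree.

## 2 Preliminaries

**Notation.** Norms are Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive numerical constants.

**Oracle.** A call at $x$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f_\xi(x)$ for a fresh independent $\xi$. Our lower bounds remain true if it also returns $\nabla f_\xi(x)$. An algorithm may use any measurable randomized rule. It outputs a point $\hat x$ and must succeed with probability at least $2/3$ on every instance.

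**Assumption 2.1 (centered noise).** For every $x$,
$$\mathbb E\nabla^2f_\xi(x)=\nabla^2f(x),\qquad \mathbb E\|\nabla^2f_\xi(x)-\nabla^2f(x)\|^2\le\sigma_h^2 .$$

We call the noise *bounded* if its norm is at most $\sigma_h$ almost surely. By *deterministic error* we mean an arbitrary Hessian estimate within distance $\sigma_h$ of the true Hessian.

**Problem classes.** In the convex case, $f$ has a minimizer with $\|x^\star\|\le D$. In the non-convex case, $\nabla^2f$ is $L$-Lipschitz, $f(0)-\inf f\le F_0$, and the goal is $\|\nabla f(\hat x)\|\le\varepsilon$. We write
$$K=\frac{F_0L^{1/2}}{\varepsilon^{3/2}},\qquad \kappa=\frac{\sigma_h}{\sqrt{L\varepsilon}} .$$
Here $K$ is the complexity of exact Cubic Newton (Nesterov and Polyak, 2006), and $\kappa$ is the relative noise level.

## 3 Main theoretical analysis

### 3.1 What a Hessian sample reveals

Fix $0<\mu<\Lambda$ and an integer $m\ge1$. Put
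$$q=\frac{\sqrt\Lambda-\sqrt\mu}{\sqrt\Lambda+\sqrt\mu},\qquad \gamma=\frac12\Big(1-\frac\mu\Lambda\Big)q^{m-1}.$$
By Fact A.1, there are nodes $\lambda_0,\dots,\lambda_m\in[\mu,\Lambda]$ and weights $\nu_i\ne0$ with
$$\sum_i|\nu_i|=1,\qquad \sum_i\frac{\nu_i}{\lambda_i}=\frac\gamma\mu,\qquad \sum_i\nu_iQ(\lambda_i)=0\quad\text{whenever }\deg Q<m. \tag{1}$$
If $\Lambda=4m^2\mu$, then $\gamma\ge3/(8e)>1/8$.

**The random block.** Index the coordinates of $\mathbb R^{(m+1)n}$ by $(i,j)$, where $0\le i\le m$ and $1\le j\le n$. Let $\bar A$ be diagonal with entry $\lambda_i$ at $(i,j)$, and set
$$\bar a_{ij}=\sqrt{|\nu_i|/n},\qquad \bar b_{ij}=\operatorname{sign}(\nu_i)\,\bar a_{ij}.$$
For a Haar orthogonal matrix $U$, let $A=U\bar AU^\top$, $a=U\bar a$ and $b=U\bar b$. Then
$$\|a\|=\|b\|=1,\qquad \langle b,A^{-1}b\rangle\ge\langle b,A^{-1}a\rangle=\gamma/\mu. \tag{2}$$

**Coin samples.** Fix levels $z_-<\mu$ and $z_+>\Lambda$. A *coin sample* is $\hat A=UZU^\top$, where $Z$ is diagonal, its entries are independent and lie in $\{z_-,z_+\}$, and $\mathbb EZ=\bar A$. Each level has probability at least
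$$\pi_0=\frac{\min\{\mu-z_-,\,z_+-\Lambda\}}{z_+-z_-}.$$

Over $N$ samples, each coordinate shows a pattern $\zeta\in\{-,+\}^N$. If its eigenvalue is $\lambda$, the probability $P_\zeta(\lambda)$ of this pattern is a polynomial of degree $N$ in $\lambda$.

We say that the $N$ samples have *degree $\ell$ up to $\eta$* if some patterns can be declared *tame* so that:

1. each tame $P_\zeta$ is within relative error $\eta$, on $[\mu,\Lambda]$, of a polynomial of degree at most $\ell$;
2. the other patterns have total probability at most $\eta^2$ for every $\lambda\in[\mu,\Lambda]$.

This always holds with $\ell=N$.

**Lemma 3.1.** *Let $N$ coin samples have degree $\ell$ up to $\eta\le1/2$. Let $k,t_0\ge1$, $k+\ell\le m$, $T'=t_0+k-1$, $0<\rho<1$, and*
$$n\ge 3(m+1)T'(2/\pi_0)^N/(\eta^2\rho).$$
*An observer receives the samples and chooses $x_1,\dots,x_{T'}$ adaptively, seeing $Ax_t$ after each choice. It receives $a$ just before choosing $x_{t_0}$. Then, with probability at least $1-\rho$,*
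$$|\langle b,x_t\rangle|\le10\eta\|x_t\|\qquad\text{for all }t\le T'.$$

The samples sort the eigenvectors by pattern and reveal nothing more. Within one pattern, the spectral measure is multiplied by $P_\zeta$, which uses $\ell$ of the $m$ vanishing moments in (1). The products with $A$ use fewer than $k$ more.

This is consistent with the concentration of $\bar Hv$. Misleading patterns carry exponentially little mass, but a polynomial of degree $k$ can amplify such mass exponentially.

Many very noisy samples also have low degree.

**Lemma 3.2.** *Let $\mu=1$, $\Lambda=16k^2$ and $z_\pm=\pm128k^3$. If $k\ge C$, then $k^3$ coin samples have degree $k$ up to $1/320$.*

To limit the dimension we also use *thinned samples*. With probability $p$, such a sample is $1/p$ times a coin sample with levels $\pm2\Lambda$. Otherwise it is zero. It is unbiased, it has $\pi_0\ge1/4$, and
$$\mathbb E\|\hat A-A\|^2\le p(3\Lambda/p)^2+\Lambda^2\le10\Lambda^2/p. \tag{3}$$

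### 3.2 Non-convex rates

**Theorem 3.3.** *Let $\kappa\ge C$ and $K\ge C\kappa$. Let $T^\star$ be the minimax number of calls needed to find an $\varepsilon$-stationary point in dimension $d$ under Assumption 2.1.*

*(a) For every $d$,*
$$T^\star\le CK\min\{(\kappa^2\log 2d)^{1/7},\ \kappa^{1/2}\}\log^CK.$$

*(b) If $K^C\le d\le\exp(\kappa^{1/3})$, then*
$$T^\star\ge cK(\kappa^2\log d)^{1/7}=c\,\frac{F_0L^{5/14}\sigma_h^{2/7}(\log d)^{1/7}}{\varepsilon^{23/14}}.$$

*(c) If $d\ge K^Ce^{C\kappa}$, then even for bounded noise*
$$T^\star\ge cK\kappa^{1/3}=c\,F_0L^{1/3}\sigma_h^{1/3}\varepsilon^{-5/3}.$$

*(d) With deterministic error instead of centered noise, and $d\ge K^C$, at least $cK\kappa^{1/2}$ calls are needed.*

Part (d) is essentially the bound of Zhou (2026) and Zhang et al. (2026). We include it for comparison in the same dimension.

For fixed $F_0,L,\sigma_h$, the hypotheses on $K$ and $\kappa$ hold for all small $\varepsilon$. If $\log d=\varepsilon^{-\theta}$ with $0<\theta<1/6$, the exact exponent of the complexity is $23/14+\theta/7$. In particular, the rate available in polynomial dimension cannot be made dimension-free.

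For Cubic Newton with momentum, the effect of dimension is stronger.

**Proposition 3.4.** *Let $K\ge C$, $T\le F_0\sigma_h/(8\varepsilon^2)$ and $d>2^{T+2}$. Run Algorithm 1 of Chayti et al. (2025) from $x_0=0$, with exact gradients and any parameter schedule. There is an instance with bounded centered noise on which, with probability at least $0.9$, $\|\nabla f(x_t)\|=2\varepsilon$ for all $t\le T$.*

Thus, in unrestricted dimension, this method returns to the $\varepsilon^{-2}$ rate that it has without momentum.

### 3.3 The convex case

**Theorem 3.5.** *Let $T\ge3$ and $d\ge CT^6$. For convex quadratics under Assumption 2.1, the minimax value of $f(\hat x)-f^\star$ after $T$ calls is*
$$\Theta\Big(\frac{\sigma_hD^2}{T^2}\min\Big\{1,\sqrt{\frac{\log d}{T}}\Big\}\Big).$$
*With deterministic error, $O(\sigma_hD^2/T^2)$ is attainable in every dimension.*

**Theorem 3.6.** *Fix $T\ge1$ and $\sigma_h,D,\mu>0$, and let $d$ be large enough in terms of $T$ and $\sigma_h/\mu$. For every algorithm making $T$ calls, each statement below holds with probability at least $0.9$ on some quadratic instance with bounded centered noise and convex samples $f_\xi$.*

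*(a) The function $f$ is $\mu$-strongly convex, and*
$$\|\hat x-x^\star\|\ge\frac D6\left(\frac{\sqrt{1+\sigma_h/(2\mu)}-1}{\sqrt{1+\sigma_h/(2\mu)}+1}\right)^{2T+1}.$$

*(b) $f(\hat x)-f^\star\ge c\,\sigma_hD^2/T^2$.*

Part (a) excludes any dimension-free superlinear guarantee, however small the positive noise level is. Part (b) shows that the Hessian term of Agafonov et al. (2024) is the optimal dimension-free one for centered noise as well.

## 4 Discussion and Limitations

**The remaining gap.** For non-convex problems with $\log d\gg\kappa^{1/3}$, we do not determine the complexity. Its dimension-free exponent lies between $5/3$ and $7/4$. In our construction the right-hand side of each block is independent of the Hessian samples. A stronger bound would seem to need a function that steers an algorithm toward directions on which its stored samples are misleading.

**Size of the noise.** The instances in Theorem 3.3(b) and Theorem 3.5 use thinning. Their noise is almost surely bounded, but by a quantity polynomially larger than $\sigma_h$. Theorems 3.3(c) and 3.6 have no such restriction.

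**Scope.** The lower bounds also apply with noisy gradients, whereas the upper bounds assume exact ones. The dimension-free lower bounds need exponentially large $d$. In moderate dimension, averaging does improve the rate, by the amount shown in Table 1.

## 5 Conclusion

Centered Hessian noise is easier than deterministic error in moderate dimension, and $\log d$ controls the size of the advantage. In unrestricted dimension the advantage disappears for convex quadratics and shrinks by a polynomial factor for non-convex problems.

## A Known results

**Fact A.1** (Chebyshev; see Meinardus, 1967). The best uniform approximation of $1/\lambda$ on $[\mu,\Lambda]$ by polynomials of degree less than $m$ has error $\gamma/\mu$. This error is attained with alternating signs at $m+1$ points $\lambda_i$.

The weights $1/\prod_{j\ne i}(\lambda_i-\lambda_j)$ also alternate in sign, and they annihilate polynomials of degree less than $m$. Normalizing them gives (1).

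**Fact A.2** (Tropp, 2016). For symmetric $d\times d$ matrices $Y_i$ and independent random signs $s_i$,
$$\mathbb E\Big\|\sum_i s_iY_i\Big\|^2\le(1+2\lceil\log d\rceil)\Big\|\sum_i Y_i^2\Big\|.$$
By symmetrization and convexity, the average of $N$ samples at $x$ therefore satisfies
$$\mathbb E\|\bar H-\nabla^2f(x)\|^2\le\sigma_h^2\min\{1,\ C\log(2d)/N\}. \tag{4}$$

**Fact A.3** (Monteiro and Svaiter, 2013). Let $f$ be convex and differentiable, and let $\lambda>0$. Suppose that for any $y$ we can compute $y^+$ with
$$\|\nabla f(y^+)+\lambda(y^+-y)\|\le\tfrac\lambda2\|y^+-y\|.$$
Their accelerated scheme uses one such step and the gradient at $y^+$ per iteration. After $t$ iterations its error is at most $2\lambda D^2/t^2$.

**Fact A.4** (Adil et al., 2025, Corollary 2, with $L=\varepsilon=1$). Let $K,\delta\ge1$, and let $n_H$ be a positive integer. An $\varepsilon$-stationary point can be found with $n_H$ Hessian estimates of error at most $\delta$ and
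$$O\big(K\sqrt{\delta+K/n_H}\ \mathrm{polylog}(2+K+\delta)\big)$$
gradients.

In the lower bounds below, we fix the algorithm's random seed and draw a random instance. Averaging then gives a fixed hard instance. The output counts as one additional query. To reach dimension exactly $d$, we append coordinates on which $f$ is zero, or equals $\frac\mu2\|\cdot\|^2$ in the quadratic case. These coordinates reveal nothing.

## B Proofs of the lemmas

### B.1 Proof of Lemma 3.1

**Step 1: the samples reveal only the patterns.** Let $W_{\zeta,i}$ be the span of the coordinates with eigenvalue $\lambda_i$ and pattern $\zeta$, and let $W_\zeta=\bigoplus_iW_{\zeta,i}$. Denote the corresponding projectors by $\Pi_{\zeta,i}$ and $\Pi_\zeta$.

The dimension $n_{\zeta,i}$ of $W_{\zeta,i}$ is binomial with parameters $n$ and $P_\zeta(\lambda_i)\ge\pi_0^N$. By Chebyshev's inequality and a union bound,
$$|n_{\zeta,i}/n-P_\zeta(\lambda_i)|\le\eta P_\zeta(\lambda_i)\qquad\text{for all }\zeta,i, \tag{5}$$
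except with probability $2^N(m+1)/(\eta^2n\pi_0^N)\le\rho/3$. Condition on diagonal matrices $Z$ for which (5) holds. Then $n_{\zeta,i}\ge n\pi_0^N/2\ge6T'$.

We may generate $U$ as $U'O$. Here $U'$ is Haar, and $O=\bigoplus_\zeta O_\zeta$ has independent Haar factors on the spaces $W_\zeta$. Every $Z$ is scalar on each $W_\zeta$, so the samples do not depend on $O$. Give $U'$ to the observer and change coordinates so that $U=O$.

**Step 2: reduction to a Krylov space.** We construct independent standard Gaussian vectors $g_1,g_2,\dots$, and define
$$V_t=\operatorname{span}\{\Pi_{\zeta,i}\,g_r: r<t\}+\operatorname{span}\{\Pi_\zeta\bar A^j\bar a:\ 0\le j\le t-t_0\},$$
where $\zeta$ and $i$ range over all values. Let $\mathcal F_t$ be generated by $g_1,\dots,g_{t-1}$ and the restriction of $O$ to $V_t$. We maintain two properties:

- $x_t$ is $\mathcal F_t$-measurable.
- Given $\mathcal F_t$, the $O_\zeta$ are independent and uniform subject to their restrictions to $V_t$.

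Both hold for $t=1$. Suppose they hold for $t$. For each $\zeta$, let $w_\zeta\in W_\zeta$ be the normalized component of $\Pi_\zeta x_t$ orthogonal to $OV_t$. If this component vanishes, choose any $\mathcal F_t$-measurable unit vector in that orthogonal complement, which is nontrivial because $n_{\zeta,i}\ge6T'$.

Given $\mathcal F_t$, the vectors $O^\top w_\zeta$ are independent and uniform on the unit spheres of $W_\zeta\cap V_t^\perp$. Multiply each by an independent chi-distributed length, and add an independent standard Gaussian vector in $W_\zeta\cap V_t$. The sum over $\zeta$ is a standard Gaussian vector $g_t$ independent of $\mathcal F_t$.

Conditioning on $g_t$ fixes $O$ on one more direction in each $W_\zeta$ and leaves it uniform otherwise. These directions lie in $V_{t+1}$. That space is determined by $g_1,\dots,g_t$, so disclosing $O$ on it preserves the second property.

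By construction,
$$O^\top x_t\in V_t+\operatorname{span}\{\Pi_\zeta g_t\}.$$
Hence $O^\top x_t$ and $\bar AO^\top x_t$ lie in $V_{t+1}$, and $Ax_t$ is $\mathcal F_{t+1}$-measurable. Also $a$ is $\mathcal F_{t_0}$-measurable. This proves the first property for $t+1$.

Consequently, for every $t\le T'$ we can write $O^\top x_t=y+g$ with
$$y=\sum_\zeta Q_\zeta(\bar A)\Pi_\zeta\bar a,\quad \deg Q_\zeta<k,\qquad g\in G:=\operatorname{span}\{\Pi_{\zeta,i}\,g_r:r\le T'\}.$$

**Step 3: the Gaussian part.** The space $G\cap W_{\zeta,i}$ is a uniformly random $T'$-dimensional subspace of $W_{\zeta,i}$. The unit vector along $\Pi_{\zeta,i}\bar a$ has expected squared projection $T'/n_{\zeta,i}$ on it. By Markov's inequality and a union bound, all these projections have norm at most $\eta$, except with probability $2\rho/3$.

Both $y$ and $\bar b$ are combinations of the vectors $\Pi_{\zeta,i}\bar a$. Therefore
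$$|\langle\bar b,g\rangle|\le\eta\|g\|,\qquad \|y+g\|^2\ge(1-\eta)(\|y\|^2+\|g\|^2). \tag{6}$$

**Step 4: the Krylov part.** We have
$$\langle\bar b,y\rangle=\sum_{\zeta,i}\nu_iQ_\zeta(\lambda_i)\frac{n_{\zeta,i}}n,\qquad \|y\|^2=\sum_{\zeta,i}|\nu_i|Q_\zeta(\lambda_i)^2\frac{n_{\zeta,i}}n.$$
For tame $\zeta$, let $\tilde P_\zeta$ be the approximating polynomial. Since $\deg(Q_\zeta\tilde P_\zeta)<k+\ell\le m$, identity (1) gives
$$\sum_i\nu_iQ_\zeta(\lambda_i)\tilde P_\zeta(\lambda_i)=0.$$
By (5), $|n_{\zeta,i}/n-\tilde P_\zeta(\lambda_i)|\le4\eta\,n_{\zeta,i}/n$. Subtracting and applying Cauchy–Schwarz, the tame patterns contribute at most $4\eta\|y\|$ to $|\langle\bar b,y\rangle|$.

The part of $\bar b$ on the other patterns has squared norm at most $(1+\eta)\eta^2$. It contributes at most $2\eta\|y\|$. With (6), we conclude that
$$|\langle b,x_t\rangle|\le6\eta\|y\|+\eta\|g\|\le10\eta\|x_t\|.\qquad\blacksquare$$

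### B.2 Proof of Lemma 3.2

Put $h=128k^3$ and $N=k^3$. Then
$$2^NP_\zeta(z)=\prod_{r=1}^N(1+\zeta_rz/h).$$
Call $\zeta$ tame if $\Sigma=\sum_r\zeta_r$ satisfies $|\Sigma|\le k^2/2$. For every $\lambda\in[1,\Lambda]$ we have $0\le\mathbb E\Sigma\le k^2/8$. By Hoeffding's inequality, the other patterns have probability at most $2e^{-9k/128}$.

For complex $|z|\le4\Lambda$ we have $|z|/h\le1/(2k)$. Using $|\log(1+w)-w|\le|w|^2$ for $|w|\le1/2$, every tame pattern satisfies
$$|\log(2^NP_\zeta(z))|\le\frac{|\Sigma|}{2k}+\frac{N}{4k^2}\le\frac k2.$$
By Cauchy's estimate, the Taylor polynomial of $2^NP_\zeta$ of degree $k$ has error at most $e^{k/2}4^{-k}$ on $[0,\Lambda]$. There the function is at least $e^{-k/2}$, so the relative error is at most $(e/4)^k$. Both bounds tend to zero as $k$ grows. $\blacksquare$

## C Proofs for the non-convex case

### C.1 The hard function

The function has $S$ stages. Each stage contains $k^2$ random blocks followed by a clock. Solving the blocks starts the clock. The clock then travels a distance of order $k^2$, which switches on the curvature of the next stage slowly enough to keep the Hessian Lipschitz.

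Take $\mu=1$, $m=2k$ and $\Lambda=16k^2$, so that $\gamma\ge1/8$. Draw independent blocks $(A_{s,j},a_{s,j},b_{s,j})$ for $s\le S$ and $j\le k^2$. Also draw independent uniform unit vectors $u_s\in\mathbb R^{(m+1)n}$.

The variables are $x_s=(x_{s,1},\dots,x_{s,k^2})$ and $y_s$. Let $y_s^\perp$ be the component of $y_s$ orthogonal to $u_s$, and put
$$B_s=\bigoplus_j(\Lambda I-A_{s,j})\succeq0.$$

Fix two smooth nondecreasing functions:

- $\psi$ equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.
- $\Phi\ge0$ has a compactly supported derivative, with $\Phi'\ge200$ on $[-200,200]$.

Let $R=C_0k^2$, with $C_0\ge1$ chosen below, and define
$$\phi(t)=2\int_0^t\psi(v)\big(1-\psi(v/(3R))\big)\,dv.$$
Then $\phi=0$ on $(-\infty,1]$, $\phi'=2$ on $[2,3R]$, and $0\le\phi\le12R$.

Define the readouts
$$r_{s,j}=\langle b_{s,j},x_{s,j}\rangle-\tfrac1{32}\sqrt{1+\|x_{s,j}\|^2},$$
$$\tau_s=\langle u_s,y_s\rangle-\sqrt{1+\|y_s^\perp\|^2},\qquad \bar\tau_s=\langle u_s,y_s\rangle-\sqrt{R^2+\|y_s^\perp\|^2}.$$
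They satisfy $\tau_s-R\le\bar\tau_s\le\tau_s$. The gates are $\omega_{1,1}=\theta_1=1$ and
$$\omega_{s,j+1}=\psi(r_{s,j}),\quad \omega_{s+1,1}=\psi(\tau_s),\quad \theta_{s+1}=\psi(\bar\tau_s/R),\quad \chi_s=1-\psi(\|x_s\|^2/R^2).$$
Finally, set
$$\begin{aligned}F=\sum_{s=1}^S\Big[&\frac\Lambda2\|x_s\|^2-\frac{\theta_s\chi_s}2\langle B_sx_s,x_s\rangle-\sum_{j=1}^{k^2}\omega_{s,j}\Phi(\langle a_{s,j},x_{s,j}\rangle)\\&+\sqrt{1+\|y_s\|^2}-\phi(\tau_s)-\omega_{s,k^2+1}\Phi(\langle u_s,y_s\rangle)\Big].\end{aligned}$$

The sample $F_\xi$ is obtained by replacing each $A_{s,j}$ with a sample $\hat A_{s,j}$. Since $F$ is affine in these matrices, unbiased samples give $\mathbb EF_\xi=F$.

**Lemma C.1.** *For a numerical constant $C_1$, the Hessian of $F$ is $C_1$-Lipschitz, $F(0)-\inf F\le C_1Sk^2$, and*
$$\|\nabla^2F_\xi-\nabla^2F\|\le C_1\max_{s,j}\|\hat A_{s,j}-A_{s,j}\|.$$

*Proof.* The term $\theta_s\chi_s\langle B_sx_s,x_s\rangle$ has the form $R^2h(y_{s-1}/R,x_s/R)$. The function $h$ is linear in $B_s$, and its derivatives of order at most three are bounded by $C\|B_s\|$. So the term has Hessian at most $C\|B_s\|$ and third derivative at most $C\|B_s\|/R\le C$.

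These terms use disjoint variables for different $s$. Applying the Hessian bound to the difference between $B_s$ and its sample proves the last claim.

Every other non-quadratic term has bounded third derivative and involves at most two of the vectors $x_{s,j},y_s$. Each such vector occurs in a bounded number of terms. Writing $v_i$ for the part of a direction $v$ that enters the $i$-th term, we get
$$|\nabla^3F[v,v,v]|\le C\sum_i\|v_i\|^3\le C\|v\|^3.$$

The first two terms of each stage have a nonnegative sum. Hence $F\ge-S(12R+(k^2+1)\sup\Phi)$, while $F(0)\le S$. $\blacksquare$

**Lemma C.2.** *For a suitable numerical $C_0$, every point with $\|\nabla F\|\le1/4$ satisfies $\tau_S>3R$.*

*Proof.* **Localization.** The cutoff $\chi_s$ is radially nonincreasing, and $0\preceq B_s\preceq(\Lambda-1)I$. So the $x_s$-gradient of the first two terms has inner product at least $\|x_s\|^2$ with $x_s$.

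The terms $\omega\Phi$ have gradient at most $C_2$ in each block, where $C_2$ does not depend on $R$. Thus $\|x_s\|\le1/4+C_2k$. With $C_0=C_2+1$, we have $\chi_s=1$ near the point.

**Blocks.** Suppose $\theta_s=\omega_{s,j}=1$, and drop the indices. The gradient in this block is
$$e=Ax-\alpha a-\beta(b-\tilde x/32),\qquad \tilde x=x/\sqrt{1+\|x\|^2},$$
where $\alpha=\Phi'(\langle a,x\rangle)\ge0$, $\beta\ge0$ and $\|e\|\le1/4$. Solving for $x$ and using (2) with $A\succeq I$ gives
$$\|x\|\le\tfrac14+\alpha+2\beta,\qquad \langle b,x\rangle\ge-\tfrac14+\tfrac18\alpha+\tfrac3{32}\beta.$$
Therefore $r\ge-1+(\alpha+\beta)/32$.

If $r<2$, then $\alpha+\beta<96$ and $\|x\|<200$. This forces $\alpha\ge200$, a contradiction. Hence $\omega_{s,j+1}=1$.

**Clocks.** Suppose $\omega_{s,k^2+1}=1$, and put $t=\langle u,y\rangle$. Apart from the term $\sqrt{1+\|y\|^2}$, the function depends on $y$ only through $t,\tau,\bar\tau$, and it is nonincreasing in each. So
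$$\nabla_yF=\tilde y+\alpha y^\perp-\beta u,\qquad \tilde y=y/\sqrt{1+\|y\|^2},$$
with $\alpha\ge0$ and $\beta\ge\Phi'(t)+\phi'(\tau)$. It follows that
$$\|\tilde y^\perp\|\le\tfrac14,\qquad 0\le\beta\le\langle u,\tilde y\rangle+\tfrac14<\tfrac54.$$

Since $\Phi'(t)<5/4$, we have $|t|>200$, and hence $|\langle u,\tilde y\rangle|>0.9$. This inner product is at least $-1/4$, so it is positive. Thus $t>200$ and $\|y^\perp\|\le t/3$, which gives $\tau>2$.

Now $\phi'(\tau)<2$ forces $\tau>3R$. Then $\bar\tau\ge2R$, and $\theta_{s+1}=\omega_{s+1,1}=1$. Induction along the blocks and clocks completes the proof. $\blacksquare$

### C.2 Proof of Theorem 3.3(b)–(d)

**The schedule.** Let $T_0=Sk^3$. Assign $k$ consecutive rounds to each block, in lexicographic order. Each stage then lasts $k^3$ rounds.

In a round assigned to $(s,j)$, *censor* $F$ and $F_\xi$ by setting the following to zero:

- all gates $\omega$ after $\omega_{s,j}$;
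- all $\theta_{s'}$ with $s'>s$;
- all $\phi(\tau_{s'})$ with $s'\ge s$.

Call the query *safe* if $r_{s',j'}<1$ for all $(s',j')\ge(s,j)$, and $\tau_{s'}<1$ for all $s'\ge s$. Near a safe query, censoring changes nothing.

Run the algorithm with censored answers. If all $T_0$ queries are safe, this run coincides with the true run. By Lemma C.2, none of its queries then has gradient norm at most $1/4$.

**Safety of the blocks.** Fix a block $(s,j)$, and let $t_0$ be its first round. Condition on all other blocks, their samples, and the clocks.

Before round $t_0+k$, the censored answers depend on this block only through the products $A_{s,j}x_{s,j}$, the samples drawn during stage $s$, and, from round $t_0$ on, the vector $a_{s,j}$. They do not involve $b_{s,j}$.

Suppose the samples of one stage can be generated from $N$ coin samples with $\pi_0\ge1/4$ that have degree $k$ up to $1/320$. Apply Lemma 3.1 with $\rho=1/(10Sk^2)$ and
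$$n=\lceil C\,8^N(m+1)T_0Sk^2\rceil.$$
With probability at least $0.9$, every block has $r_{s,j}<0$ at all queries through its last round.

**Safety of the clocks.** The vector $u_s$ is independent of the censored queries through the end of stage $s$. The event $\tau_s\ge1$ requires $\langle u_s,y_s\rangle^2\ge\|y_s\|^2/2$ with $y_s\ne0$. By Markov's inequality, this has probability at most $2/((m+1)n)$ per query. The total over all clocks and rounds is at most $0.1$.

**Scaling.** Put $r_0=\sqrt{4C_1\varepsilon/L}$, and define
$$f(x)=4\varepsilon r_0F(x/r_0),\qquad S=\lfloor cK/k^2\rfloor.$$
Then $f$ has $L$-Lipschitz Hessian and gap at most $F_0$. Its $\varepsilon$-stationary points correspond to $\|\nabla F\|\le1/4$. Hessian noise is multiplied by $2\sqrt{L\varepsilon/C_1}$.

In each case below, $k^2\le\kappa$. Hence $S\ge1$ and $T_0\ge cKk$. The total dimension is at most $8^NK^C$.

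**Part (b).** Let
$$\ell=\lfloor c_1\log d\rfloor,\qquad k=\lfloor c_2(\kappa^2\ell)^{1/7}\rfloor.$$
Use thinned samples with $p=\ell/(6k^3)$, with a single thinning decision shared by all blocks in a call. By (3) and Lemma C.1, the noise of $F$ has second moment at most $Ck^7/\ell$. So Assumption 2.1 holds for $f$ when $c_2\le1$ is small.

Take $c_1\le\min\{1/5,c_2^{7/6}\}$. Since $\kappa^2\ge(\log d)^6$, we have $\ell\le k$.

By a Chernoff bound, a given stage has more than $\ell$ nonzero samples with probability at most $2^{-\ell}$. For $d\ge K^C$, the union over stages has probability at most $0.1$. Condition on thinning decisions outside this event, and apply the argument above with $N=\ell$. The dimension suffices because $8^\ell\le\sqrt d$.

Thus an algorithm making fewer than $T_0$ calls succeeds with probability at most $0.3$.

**Part (c).** Let $k=\lfloor c\kappa^{1/3}\rfloor$, and use coin samples with levels $\pm128k^3$. The noise of $F$ is at most $Ck^3$ almost surely, so the noise of $f$ is bounded by $\sigma_h$. Lemma 3.2 supplies the degree condition with $N=k^3\le\kappa$.

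**Part (d).** Let $k=\lfloor c\sqrt\kappa\rfloor$, and always use $\hat A_{s,j}=0$. The Hessian error for $F$ is at most $Ck^2$, and the argument applies with $N=0$. $\blacksquare$

### C.3 Proof of Theorem 3.3(a)

Rescale so that $L=\varepsilon=1$, and put
$$k=\min\{(\kappa^2\log2d)^{1/7},\kappa^{1/2}\},\qquad n_H=\lceil K/k^2\rceil,\qquad \delta=Ck^2.$$
By (4), an average of $\lceil k^3\rceil$ samples has error at most $\delta/3$ with probability at least $3/4$.

To answer a Hessian query, form $O(\log K)$ independent averages. Return one that lies within $2\delta/3$ of more than half of them. By Hoeffding's inequality, such an average exists and has error at most $\delta$, except with probability $1/(10n_H)$.

Now apply Fact A.4. It uses $O(Kk\log^CK)$ gradients and $O(n_Hk^3\log K)=O(Kk\log K)$ Hessian samples. $\blacksquare$

### C.4 Proof of Proposition 3.4

Let $f(x)=f_0(x^{(1)})$, where $x^{(1)}$ is the first coordinate. Choose $f_0$ convex, with derivative $-2\varepsilon$ up to $F_0/(4\varepsilon)$, rising smoothly to zero over a further length $C\sqrt{\varepsilon/L}$. For $K\ge C$, this function belongs to the class. Let
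$$f_\xi(x)=f(x)+\frac{\sigma_h}2\sum_{i\ge2}\xi_i(x^{(i)})^2,$$
with independent random signs $\xi_i$.

With probability at least $1-e^{-4}$, some coordinate has sign $-1$ in all $T$ samples. Every momentum matrix $H_t$ is then diagonal, has a nonnegative first entry, and has the eigenvalue $-\sigma_h$. The gradient estimate has norm at most $2\varepsilon$.

A cubic step solves $(H_t+\gamma_tI)(x_{t+1}-x_t)=-g_t$ with $H_t+\gamma_tI\succeq0$ (Nesterov and Polyak, 2006). Hence $\gamma_t\ge\sigma_h$, and the first coordinate moves by at most $2\varepsilon/\sigma_h$ per step. It stays in the linear part of $f_0$ for $T$ steps. $\blacksquare$

## D Proofs for the convex case

### D.1 A common estimate

Take one random block with $m=2T+1$, and define
$$f(x)=\tfrac12\langle Ax,x\rangle-\mu D\langle a,x\rangle.$$
The sample $f_\xi$ uses $\hat A$ in place of $A$. By (2), $\|x^\star\|\le D$ and $\langle b,x^\star\rangle=\gamma D$.

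Suppose the Hessian answers can be generated from $N\le T$ coin samples. Apply Lemma 3.1 with $t_0=1$, $k=T+1$, $\ell=N$, $\eta=\gamma/20$ and $\rho=0.1$. With probability at least $0.9$,
$$\gamma D\le\|\hat x-x^\star\|+|\langle b,\hat x\rangle|\le\|\hat x-x^\star\|+\tfrac\gamma2\big(D+\|\hat x-x^\star\|\big).$$
Since $\gamma\le1/2$, this implies
$$\|\hat x-x^\star\|\ge\gamma D/3. \tag{7}$$
If $\Lambda=4m^2\mu$, strong convexity also gives
$$f(\hat x)-f^\star\ge\mu D^2/1152. \tag{8}$$

### D.2 Proof of Theorem 3.5

**Lower bound.** Put
$$\ell=\min\{T,\lfloor\tfrac15\log d\rfloor\},\qquad p=\frac{\ell}{10T}.$$
Use thinned samples with $\Lambda=\sigma_h\sqrt{p/10}$ and $\mu=\Lambda/(4m^2)$. By (3), Assumption 2.1 holds. By Markov's inequality, at most $\ell$ samples are nonzero with probability at least $0.9$.

Apply Section D.1 with $N=\ell$. The required dimension is at most $C8^\ell T^3$, which is at most $d$ when $d\ge CT^6$. By (8), with probability at least $0.8$,
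$$f(\hat x)-f^\star\ge c\,\sigma_hD^2T^{-2}\sqrt{\ell/T}.$$

**Upper bound.** Average $\lfloor T/3\rfloor$ samples. By (4), with probability at least $2/3$,
$$\|\bar H-\nabla^2f\|\le\delta:=C\sigma_h\min\{1,\sqrt{\log(2d)/T}\}.$$
Set $\lambda=2\delta$ and $y^+=y-(\bar H+\lambda I)^{-1}\nabla f(y)$. Since $f$ is quadratic,
$$\nabla f(y^+)+\lambda(y^+-y)=(\nabla^2f-\bar H)(y^+-y).$$
So Fact A.3 applies, with two gradients per iteration. After $\lfloor T/3\rfloor$ iterations the error is $O(\delta D^2/T^2)$.

With deterministic error, take $\bar H$ to be a single oracle answer and $\delta=\sigma_h$. $\blacksquare$

### D.3 Proof of Theorem 3.6

Put $\Lambda=\mu+\sigma_h/2$ and $h=\min\{\mu,\sigma_h/4\}$. Use coin samples with levels $z_-=\mu-h$ and $z_+=\Lambda+h$. Since $z_-\ge0$, the samples are convex. Since $z_+-z_-\le\sigma_h$, the noise is bounded. Apply Section D.1 with $N=T$.

For part (a), the inequality $1-\mu/\Lambda\ge q$ gives $\gamma\ge q^{2T+1}/2$. The claim follows from (7).

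For part (b), repeat the construction with $\mu=\sigma_h/(2(4m^2-1))$, so that $\Lambda=4m^2\mu$. The claim follows from (8). $\blacksquare$
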